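\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ebar}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Blk}{\mathsf{Block}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\tr}{tr}

\title{Gradient Descent Teaches Transformers to Learn Features in Context:\\ A Universal Training Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pretrained transformer can solve a new task from a few examples in its prompt. Approximation theory shows that suitable weights exist, including weights that select features at test time as the Lasso does. It does not show that training produces this ability. We prove that it does, for deep softmax transformers with gated residual blocks. All parameters are trained jointly by gradient descent on the next-token loss, from an initialization that knows nothing about the tasks. For every prompt distribution, the trained model competes with the best sparse or low-rank predictor chosen separately for each prompt, simultaneously over all bounded dictionaries of low-degree features. With polynomial training cost, it learns sparse combinations from an unknown dictionary of size $n$ using $n^{\epsilon}$ examples, and quadratic networks with fresh hidden weights in $\R^d$ using $d^{1+\epsilon}$ examples, for any fixed $\epsilon>0$. Kernel methods need $\Omega(n)$ and $\Omega(d^2)$ examples. Quasi-polynomial cost yields the Lasso rate $\sqrt{\log n/N}$. The proof shows that (i) blocks not yet in use force the prediction errors to be uncorrelated with low-degree statistics of the prompt and of the model's own predictions, and (ii) such errors obey the moment inequalities of a matrix martingale.
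\end{abstract}

\section{Introduction}

\subsection{In-context learning}

In in-context learning (ICL), a model with frozen weights reads examples $(\bm x_1,y_1),\dots,(\bm x_{t-1},y_{t-1})$ of an unfamiliar task and predicts the label of $\bm x_t$ \citep{brown,garg}. Prompts are short, and the number of features that could matter is large. A good in-context learner must therefore work out from the prompt which features the present task uses. We call this \emph{in-context feature learning}.

The best understood ICL mechanisms cannot do this. Gradient descent on a least-squares objective, ridge regression and kernel smoothing are all linear in the labels. If the task is one of $n$ orthogonal features, each needs about $n$ examples, although about $\log n$ suffice.

\subsection{Training theory for in-context feature learning?}

\paragraph{Prior work: feature selection by construction.}
\citet{li} developed a universal approximation theory for ICL. For a function class whose Fourier transforms share an envelope with finite first moment, they build a dictionary in which every task has small $\ell_1$ norm. They then set the weights of a deep transformer so that it solves a Lasso problem over this dictionary. Both the dictionary and the algorithm are supplied by the designer. They leave open the effect of pretraining on generalization and the dynamics of end-to-end training.

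\paragraph{Feature selection by training?}
These open problems suggest a concrete question. Suppose a deep transformer is given neither the dictionary nor the algorithm, and is trained only to predict the next label. Does it acquire the statistical power of the Lasso? The loss is nonconvex, has no closed form for general data, and can depend on the early layers in a highly irregular way.

\subsection{An overview of our main contributions}

We answer this question affirmatively for transformers with scalar gates on their residual blocks. Our theorem has one complexity parameter $K$. For prompts of $N$ examples in dimension $d$, the model size, the number of training prompts and the number of iterations are all $(dNK)^{O(K)}$. The theorem holds for every prompt distribution, so the law of the inputs may change from prompt to prompt. The table lists the prompt lengths needed for a fixed accuracy in three special cases.
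\begin{center}
\begin{tabular}{llll}
\toprule
Tasks & Linear methods & Trained model & Training cost\\
\midrule
sparse in an unknown dictionary of size $n$ & $\Omega(n)$ & $O(n^{\epsilon})$ & polynomial\\
sparse in an unknown dictionary of size $n$ & $\Omega(n)$ & $O(\log n)$ & $(dN)^{O(\log n)}$\\
quadratic networks, fresh hidden weights & $\Omega(d^2)$ & $O(d^{1+\epsilon})$ & polynomial\\
\bottomrule
\end{tabular}
\end{center}
The same theorem covers the entire Barron ball, without a common envelope, at exponential cost. It also shows that the trained model matches symmetric polynomial estimators of degree below $K$, and hence approaches the Bayes risk as $K$ grows.

\subsection{Related work}

\paragraph{Training dynamics of in-context learning.}
Convergence is known for one attention layer under specific data models \citep{zfb,hcl}, and \citet{zfb} show that one linear layer fails when the input covariance varies across prompts. For Gaussian linear regression, \citet{ahn} identify critical points of deep linear transformers and \citet{gatmiry} prove convergence for looped ones. \citet{zc} train one softmax layer against a gradient-descent teacher and then loop it. \citet{gao} study a limit of large width and depth.

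The closest results concern Gaussian single-index tasks and shallow models trained in stages. \citet{oko} show that pretraining finds a subspace shared by all tasks. \citet{nishikawa} show that a softmax layer can extract the task's direction from the prompt; their rates are tailored to that model and can be sharper than those of Theorem~\ref{thm}(i). To our knowledge, no published result establishes in-context feature learning for a jointly trained deep transformer, or for arbitrary prompt distributions.

\paragraph{Representation theory.}
Besides \citet{li}, in-context Lasso constructions appear in \citet{bai} and \citet{cheng}. \citet{ching} obtain minimax rates for empirical risk minimizers. These results do not analyze a training algorithm.

\paragraph{Ideas used in the proof.}
Residual networks were related to boosting by \citet{hals} and \citet{nitanda}, who add layers one at a time. Product parametrizations are known to produce multiplicative updates and incremental learning \citep{amid,boix}. Our decorrelation property is a sequential form of multicalibration \citep{hkrr,gopalan}, which \citet{blasiok} derive from loss minimization for most network sizes. Turning small correlations into regret bounds through a potential function is the method of \citet{vovk} and \citet{foster}. They design forecasters to satisfy the required inequality, whereas here it results from training.

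\subsection{Notation}

We write $\|\bm A\|$, $\|\bm A\|_*$ and $\|\bm A\|_{\rm F}$ for the spectral, nuclear and Frobenius norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\langle\bm A,\bm B\rangle=\tr(\bm A^\top\bm B)$. For a multi-index $\alpha$, $\bm x^\alpha$ is a monomial of degree $|\alpha|$. Scalar functions act entrywise. The symbols $O(\cdot)$ and $\lesssim$ hide universal constants, and also parameters declared fixed.

\section{Problem formulation}

\subsection{Setting: in-context learning}

A prompt is a sequence $(\bm x_t,y_t)_{t\le N}$ with $\bm x_t\in[-1,1]^d$ and $y_t\in[-1,1]$, drawn from an arbitrary distribution $\mathcal P$. The learner receives $N_{\sf pre}$ independent prompts. A model with parameters $\bm\Theta$ predicts $\widehat y_t$ from $\bm x_t$ and the preceding examples.

\paragraph{Goal.} We seek a small risk on a fresh prompt from $\mathcal P$:
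\[
\Risk(\bm\Theta)=\E\Big[\frac1N\sum_{t=1}^N r_t^2\Big],\qquad r_t=y_t-\widehat y_t .
\]

\subsection{Transformer architecture}

\paragraph{Input matrix.}
Position $t$ carries a state $\bm h_t\in\R^{D_0}$, with $D_0\ge1$. Each block reads the tokens
\[
\bm z_t=\big(1,\ 0,\ \bm e_t,\ \bm x_t,\ \bm x_{t-1},\ y_{t-1},\ \tanh\bm h_t\big)\in[-1,1]^D,\qquad D=N+2d+3+D_0 .
\]
Here $\bm e_t\in\R^N$ is a one-hot encoding of the position, and $(\bm x_0,y_0)=(\bm 0,0)$. We write $\bm Z(\bm H)=[\bm z_1,\dots,\bm z_N]$ for $\bm H=[\bm h_1,\dots,\bm h_N]$. As in \citet{li}, the data remain visible to every layer.

\paragraph{Basic building blocks.}
A block is causal softmax attention with $M$ heads followed by a feed-forward network. Its $t$-th output column is
\[
\Blk_{\bm\theta}(\bm Z)_t=\bm U\tanh\Bigg(\bm W\Bigg[\bm z_t+\sum_{m=1}^M
\frac{\sum_{i\le t}\exp\big((\bm Q_m\bm z_t)^\top\bm K_m\bm z_i\big)\bm V_m\bm z_i}{\sum_{i\le t}\exp\big((\bm Q_m\bm z_t)^\top\bm K_m\bm z_i\big)}\Bigg]\Bigg).
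\]
The vector $\bm\theta$ collects the unconstrained matrices $\bm Q_m,\bm K_m,\bm V_m,\bm W\in\R^{D\times D}$ and $\bm U\in\R^{D_0\times D}$.

\paragraph{Multi-layer transformers.}
Starting from $\bm H^{(0)}=\bm 0$, the model computes
\[
\bm H^{(l)}=\bm H^{(l-1)}+a_lb_l\,\Blk_{\bm\theta_l}\big(\bm Z(\bm H^{(l-1)})\big)\quad(l=1,\dots,L),\qquad \widehat y_t=\tanh H^{(L)}_{1,t}.
\]
The gate $a_lb_l$ is a product of two trainable scalars, a variant of the gate of \citet{rezero}. The parameters are $\bm\Theta=(a_l,b_l,\bm\theta_l)_{l\le L}$. Note that $\widehat y_t$ is an entry of the final token matrix $\bm Z^{\sf out}=\bm Z(\bm H^{(L)})$.

\subsection{Training procedure}

\paragraph{Initialization.}
Draw $P$ blocks $\bm\vartheta_1,\dots,\bm\vartheta_P$ with independent entries, uniform on $[-s,s]$. Stack $J$ copies of this sequence, so that $L=PJ$. Block $m$ of copy $j$ starts from
\[
\bm\theta_l=\bm\vartheta_m,\qquad a_l=2^{-j},\qquad b_l=0 .
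\]
The copies are not tied during training.

\paragraph{Loss.}
Let $\widehat\E$ denote the average over the training prompts. We minimize the next-token cross-entropy
\[
\cL(\bm\Theta)=\widehat\E\Big[\frac1N\sum_{t=1}^N\Big\{\log\big(2\cosh H^{(L)}_{1,t}\big)-y_tH^{(L)}_{1,t}\Big\}\Big].
\]
It is nonnegative and equals $\log 2$ initially. The $t$-th summand has derivative $-r_t$ with respect to $H^{(L)}_{1,t}$.

\paragraph{Updates.}
We use gradient descent with step size $\eta$ and a safeguard against exploding gradients. Let $\bm\Theta^{[c]}$ be obtained from $\bm\Theta_\tau$ by applying the step $-\eta\nabla\cL(\bm\Theta_\tau)$ to the blocks $l\ge c$ only. Set $\bm\Theta_{\tau+1}=\bm\Theta^{[c]}$ for the smallest $c\in\{1,\dots,L+1\}$ such that
\begin{equation}\label{eq:test}
\cL(\bm\Theta^{[c]})\le\cL(\bm\Theta_\tau)-\frac1{2\eta}\|\bm\Theta^{[c]}-\bm\Theta_\tau\|_2^2 .
\end{equation}
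Thus the ordinary gradient step is taken whenever it passes this standard test. The output $\widehat{\bm\Theta}$ is the iterate among $\bm\Theta_0,\dots,\bm\Theta_{T-1}$ with the smallest squared error on the training prompts.

\subsection{Key quantities}

\paragraph{Dictionaries.}
Fix a number $\Gamma\ge DM$, which measures the size of the problem. A \emph{dictionary of degree $k\ge1$ and size $n$} is a map
\[
\bm\Phi(\bm x)=\sum_{|\alpha|\le k}\bm x^\alpha\bm A_\alpha,\qquad \bm A_\alpha\in\R^{n\times n}\text{ symmetric},\quad\|\bm A_\alpha\|\le\Gamma^k .
\]
For $R,v\ge1$, it is \emph{$(R,v)$-bounded} if, almost surely under $\mathcal P$ and for all $t$,
\[
\|\bm\Phi(\bm x_t)\|\le R,\qquad \E\big[\bm\Phi(\bm x_t)^2\mid(\bm x_i,y_i)_{i<t}\big]\preceq v\bm I .
\]
One can always take $v=R^2$. A diagonal $\bm\Phi$ is an ordinary list of $n$ features.

\paragraph{Benchmark.}
We compare the model with
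\[
\OPT(\bm\Phi,B)=\E\Big[\min_{\|\bm C\|_*\le B}\ \frac1N\sum_{t=1}^N\big(y_t-\langle\bm C,\bm\Phi(\bm x_t)\rangle\big)^2\Big].
\]
The minimum is inside the expectation, so $\bm C$ is chosen for each prompt with hindsight. For diagonal $\bm\Phi$ this is the constrained Lasso.

Suppose in particular that each prompt has a task $f=\langle\bm C,\bm\Phi\rangle$ with $\|\bm C\|_*\le B$, and that $y_t-f(\bm x_t)$ has mean zero given $f$, $\bm x_t$ and the preceding examples. Then the \emph{excess risk} satisfies
\begin{equation}\label{eq:excess}
\E\Big[\frac1N\sum_{t}\big(\widehat y_t-f(\bm x_t)\big)^2\Big]\le\Risk(\bm\Theta)-\OPT(\bm\Phi,B).
\end{equation}

\section{Main results: trained transformers as in-context feature learners}

\begin{theorem}\label{thm}
Let $K\ge1$, $M\ge K$ and $\Gamma\ge DM$. There are choices of $P,J,N_{\sf pre},T_0,1/\eta_0\le\Gamma^{O(K)}$ and $s=\Gamma^{-O(1)}$, depending only on $\Gamma$ and $K$, with the following property. Take any prompt distribution $\mathcal P$ and any $0<\eta\le\eta_0$, and train for $T=\lceil T_0/\eta\rceil$ iterations. With probability at least $1-\Gamma^{-10}$ over the initialization and the training prompts, both of the following hold.
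\begin{itemize}
\item[(i)] For every $(R,v)$-bounded dictionary $\bm\Phi$ of degree $k$ and any size $n$, every even $p\ge2$ with $p(k+2)\le K$, and every $B>0$,
\begin{equation}\label{eq:main}
\Risk(\widehat{\bm\Theta})\le\OPT(\bm\Phi,B)+Bn^{1/p}\Big(6\sqrt{\frac{pv}{N}}+\frac{4pR}{N}\Big)+\frac1\Gamma .
\end{equation}
\item[(ii)] For $t\le N$, let $\pi_t$ be any polynomial in $(\bm x_i,y_i)_{i<t}$ and $\bm x_t$ of degree less than $K$. Suppose it is invariant under permutations of the $t-1$ examples and its absolute coefficients sum to at most $\Gamma^K$. Then
\[
\Risk(\widehat{\bm\Theta})\le\E\Big[\frac1N\sum_{t=1}^N(y_t-\pi_t)^2\Big]+\frac1\Gamma .
\]
\end{itemize}
\end{theorem}

With $\eta=\eta_0$, training takes $\Gamma^{O(K)}$ real arithmetic operations. For sufficiently small $\eta$ the safeguard never acts (Appendix~\ref{app:gen}). The theorem then describes plain gradient descent run for the same total time $\eta T\approx T_0$, although the number of steps may be exponential.

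We now discuss the consequences. The calculations are in Appendix~\ref{app:ex}.

\paragraph{Feature selection from an unknown dictionary.}
Let $\phi_1,\dots,\phi_n$ be polynomials of fixed degree $k$, with coefficients at most $\Gamma^k$ in magnitude and $|\phi_j(\bm x_t)|\le1$. Suppose each task is $\sum_jw_j\phi_j$ with $\|\bm w\|_1\le B$. Take $\bm\Phi=\operatorname{diag}(\phi_1,\dots,\phi_n)$ and $R=v=1$. For $N\ge p$ and $B\ge1$, the excess risk is
\[
O\big(Bn^{1/p}\sqrt{p/N}\big).
\]
For fixed $p$, the training cost is polynomial and a prompt of length $O(B^2n^{2/p})$ gives any fixed accuracy. For $p\asymp\log n$, we obtain the rate $B\sqrt{\log n/N}$ of the Lasso. The Lasso must be given the dictionary, whereas the transformer is not.

\paragraph{Learning new hidden weights from the prompt.}
Let the inputs be independent and uniform on $\{\pm1\}^d$, and let $\sigma$ be a fixed polynomial of even degree $k$. Consider the two-layer networks
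\[
f(\bm x)=\sum_jc_j\,\sigma(\bm w_j^\top\bm x),\qquad\|\bm w_j\|_2\le1,\quad\sum_j|c_j|\le1 .
\]
The directions $\bm w_j$ may be different in every prompt, so no shared subspace can be learned in advance. At polynomial cost, the trained model comes within any fixed accuracy of the best such network once $N\gtrsim d^{k/2+\epsilon}$.

\paragraph{Comparison with linear methods.}
Call a predictor \emph{linear} if $\widehat y_t$ is an affine function of $y_1,\dots,y_{t-1}$ whose coefficients depend arbitrarily on $\bm x_1,\dots,\bm x_t$. This includes kernel regression with a kernel tailored to $\mathcal P$. The following is a standard dimension bound \citep[cf.][]{barron,wv}.

\begin{proposition}\label{prop}
Let the inputs be i.i.d.\ and independent of the task $f$. Let $\phi_1,\dots,\phi_n$ be orthonormal under the input law, and suppose $\bm c=(\langle f,\phi_j\rangle)_{j\le n}$ satisfies $\E[\bm c\bm c^\top]=(\beta/n)\bm I$. Then every linear predictor has excess risk at least $\beta(1-N/n)$.
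\end{proposition}

This gives both lower bounds in the table. On these tasks the trained model cannot be running any linear method.

\paragraph{The whole Barron ball.}
Let the inputs lie in the unit ball. Suppose each task satisfies $|f(\bm0)|+\int\|\bm\omega\|_2|F_f(\bm\omega)|\,{\rm d}\bm\omega\le C$, where $F_f$ is its Fourier transform and $C\ge1$. For $N\ge2$ and a suitable $K=O(dN^{1/4}\log N)$, the excess risk is $O(C^2\sqrt{d\log N/N})$. \citet{li} impose the stronger condition with $\sup_f|F_f|$ inside the integral, and their construction uses that envelope. Our statement needs neither, but its cost is exponential and its rate has an extra factor $\sqrt d$.

\paragraph{Low-degree and Bayes optimality.}
Polynomial estimators are a common proxy for efficient algorithms \citep{sw}, and part (ii) says that training matches them. If the examples are exchangeable, the posterior mean is an $L^2$ limit of symmetric polynomials. For fixed $N$, the risk therefore tends to the Bayes risk as $K\to\infty$. Part (i) is not a consequence of part (ii). There is a one-dimensional problem where (i) gives risk $O(N^{-1/2})$ with $K=6$, while polynomials of any fixed degree have risk bounded away from zero.

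\paragraph{A glimpse of the proof.}
We never identify the algorithm that the trained layers run. We study only the last blocks, whose gates are still tiny. They see almost the final predictions, and their gates grow exponentially if they could improve those predictions. Sustained growth would activate one copy after another and keep lowering the loss, which is impossible. Hence the errors $r_t$ are nearly uncorrelated with the outputs of the initial blocks, and so with low-degree statistics. These statistics include the linear term in the increment of $\tr(\sum_{i\le t}r_i\bm\Phi(\bm x_i))^p$. The errors then satisfy the same $p$-th moment bound as pure noise, and this bound is (\ref{eq:main}).

\section{Analysis}

The proof has five steps. The lemmas are proved in Appendix~\ref{app:lem}. Throughout, $\varrho=1/(4\Gamma^2)$, and $\Lambda=\Gamma^{O(1)}\ge4$ is the constant of Lemma~\ref{lem:reg} below.

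\paragraph{Step 1: training decorrelates the errors from the initial blocks.}
Let
\[
G_\tau(\bm\theta)=\widehat\E\Big[\frac1N\sum_{t=1}^Nr_t\,\Blk_{\bm\theta}(\bm Z^{\sf out})_{1,t}\Big],
\]
where $r_t$ and $\bm Z^{\sf out}$ are computed at $\bm\Theta_\tau$. This is the rate at which an extra block $\bm\theta$, appended to the model, would lower the loss.

\begin{lemma}\label{lem:dyn}
Let $0<\kappa\le1$, $s\le\varrho$ and $\eta\le\kappa/\Lambda$. Suppose
\[
\eta T\ge T_0:=\Big(\frac{136\Lambda}{\kappa^2}\Big)^2+\frac{\log(2P)}{\kappa},\qquad J\ge2\eta T+\log\frac{128P\Lambda^2}{\kappa^2}.
\]
Then, for every training set and every draw of the initial blocks,
\[
\Big|\frac1T\sum_{\tau<T}G_\tau(\bm\vartheta_m)\Big|\le3\kappa\qquad\text{for all }m\le P .
\]
\end{lemma}

\paragraph{Step 2: random blocks test all low-degree statistics.}
A \emph{context monomial} is a function of $(\bm Z,t)$ of the form
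\[
\Psi_t(\bm Z)=\bm z_t^{\alpha_0}\prod_{j=1}^u\Big(\frac1t\sum_{i\le t}\bm z_i^{\alpha_j}\Big),\qquad u\ge0,\quad|\alpha_1|,\dots,|\alpha_u|\ge1 .
\]
Its degree is $\sum_{j\ge0}|\alpha_j|$. A \emph{context polynomial} is a linear combination of these, and its \emph{weight} is the sum of the absolute coefficients. Under multiplication, degrees add and weights at most multiply.

\begin{lemma}\label{lem:test}
Let $s=\Gamma^{-c_0}$ for a large universal constant $c_0\ge10$. For some $P=\Gamma^{O(K)}$, the following holds with probability at least $1-\Gamma^{-10}/2$ over $\bm\vartheta_1,\dots,\bm\vartheta_P$. For every distribution of $(r,\bm Z,t)\in[-2,2]\times[-1,1]^{D\times N}\times\{1,\dots,N\}$, if
\[
\big|\E[r\,\Blk_{\bm\vartheta_m}(\bm Z)_{1,t}]\big|\le3s^{8K+1}\qquad\text{for all }m\le P,
\]
then $|\E[r\,\Psi_t(\bm Z)]|\le s^{3K}$ for every context monomial $\Psi$ of degree at most $K$.
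\end{lemma}

The statement is uniform over distributions, so it applies to one produced by training from these same blocks.

\paragraph{Step 3: passing to fresh prompts.}
Fix $s$ and $P$ as in Lemma~\ref{lem:test}. Set $\kappa=s^{8K+1}$ and $\eta_0=\kappa/\Lambda$, take $T_0$ from Lemma~\ref{lem:dyn}, and let $J=\lceil2T_0+2+\log(128P\Lambda^2/\kappa^2)\rceil$. Since $T_0\le\eta T\le T_0+1$, Lemma~\ref{lem:dyn} applies. These parameters have the sizes claimed in the theorem.

\begin{lemma}\label{lem:gen}
For some $N_{\sf pre}=\Gamma^{O(K)}$, the following holds with probability at least $1-\Gamma^{-10}/2$. At every iterate, the training and population means of $\frac1N\sum_tr_t^2$ differ by at most $s^{3K}$. The same is true of $\frac1N\sum_tr_t\Psi_t(\bm Z^{\sf out})$ for every context monomial of degree at most $K$.
\end{lemma}

Condition on the events of Lemmas~\ref{lem:test} and~\ref{lem:gen}. Let $\Ebar$ denote expectation over a fresh prompt and an independent uniform iterate $\tau\in\{0,\dots,T-1\}$. Apply Lemma~\ref{lem:test} to $(r_t,\bm Z^{\sf out},t)$, with the iterate, the training prompt and the position all uniform. Its hypothesis is the conclusion of Lemma~\ref{lem:dyn}. By Lemma~\ref{lem:gen} and linearity, every context polynomial of degree at most $K$ satisfies
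\begin{equation}\label{eq:cal}
\Big|\Ebar\Big[\frac1N\sum_{t=1}^Nr_t\Psi_t(\bm Z^{\sf out})\Big]\Big|\le\Gamma^{-10K}\cdot\operatorname{weight}(\Psi).
\end{equation}

\paragraph{Step 4: the errors obey a martingale moment bound.}
The errors of the model need not be martingale differences. Nevertheless, (\ref{eq:cal}) is enough for the following inequality of Burkholder--Rosenthal type.

\begin{lemma}\label{lem:mom}
Assume (\ref{eq:cal}), and let $\bm\Phi$ and $p$ be as in Theorem~\ref{thm}(i). Then $\bm S_t=\sum_{i\le t}r_i\bm\Phi(\bm x_i)$ satisfies
\[
\Ebar\,\|\bm S_N\|\le n^{1/p}\big(2pR+\sqrt{8pvN}\big).
\]
\end{lemma}

\paragraph{Step 5: putting the pieces together.}
By Lemma~\ref{lem:gen} and the choice of $\widehat{\bm\Theta}$,
\[
\Risk(\widehat{\bm\Theta})\le\Ebar\Big[\frac1N\sum_tr_t^2\Big]+2s^{3K}.
\]
Let $f_1,\dots,f_N$ be any bounded functions of the whole prompt. We have
\[
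r_t^2-(y_t-f_t)^2=2r_t(f_t-\widehat y_t)-(f_t-\widehat y_t)^2\le2r_tf_t-2r_t\widehat y_t .
\]
Since $\widehat y_t$ is a context monomial of degree one, (\ref{eq:cal}) gives
\begin{equation}\label{eq:regret}
\Risk(\widehat{\bm\Theta})\le\E\Big[\frac1N\sum_t(y_t-f_t)^2\Big]+2\,\Ebar\Big[\frac1N\sum_tr_tf_t\Big]+4\Gamma^{-10K}.
\end{equation}

For part (i), take $f_t=\langle\bm C,\bm\Phi(\bm x_t)\rangle$, where $\bm C$ is the minimizer for the prompt. Then $\sum_tr_tf_t=\langle\bm C,\bm S_N\rangle\le B\|\bm S_N\|$, and Lemma~\ref{lem:mom} yields (\ref{eq:main}).

For part (ii), take $f_t=\pi_t$. By symmetry, we may replace each monomial of $\pi_t$ by its average over permutations of the examples. If the monomial involves $u<K$ examples, this is an average over $u$-tuples of distinct indices. M\"obius inversion on set partitions expresses a sum over distinct indices through products of at most $u$ power sums $\sum_{i<t}(\bm x_i,y_i)^\alpha$, with absolute coefficients summing to $u!$. Because $(\bm x_0,y_0)=\bm0$ and $|\alpha|\ge1$, each power sum equals $t\cdot\frac1t\sum_{i\le t}(\bm x_{i-1},y_{i-1})^\alpha$.

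Thus, at position $t$, $\pi_t$ agrees with a context polynomial of degree less than $K$ and weight at most $\Gamma^KK!N^K\le\Gamma^{2K}$. Multiply it by the $t$-th positional coordinate and sum over $t$. The result has degree at most $K$ and weight at most $\Gamma^{2K+1}$, and equals $\pi_t$ at every position. Now (\ref{eq:cal}) and (\ref{eq:regret}) prove (ii). \qed

\section{Discussion}

Next-token training can give a deep transformer the statistical guarantees of sparse and low-rank regression, with no dictionary or algorithm built in. The cost depends on the degree of the features and on $p$, and not otherwise on the dictionary or the prompt distribution.

The result has limits. The proof uses the product gates, the stacked initialization and the visibility of the data at every layer, and we do not know whether they can be removed. The constant in the exponent $O(K)$ is large. The guarantee concerns bounded labels and is averaged over positions and over the training distribution. Two further questions remain open: whether logarithmic prompt length is attainable at polynomial cost for an unknown dictionary, and whether training reaches the fast rates available under restricted eigenvalue conditions.

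\appendix

\section{Proof of key lemmas}\label{app:lem}

\subsection{Regularity of the blocks}

We use two elementary bounds.

First, for $\rho\ge1$ and $\|\bm\theta\|_\infty\le\rho$, the map $(\bm H,\bm\theta)\mapsto\Blk_{\bm\theta}(\bm Z(\bm H))$ and its first two derivatives are bounded by $(\rho\Gamma)^{O(1)}$ in the entrywise maximum norm, uniformly in $\bm H$. Indeed, it is a composition of boundedly many maps, each of which is bilinear on bounded arguments, a sum, $\tanh$, or the softmax.

Second, consider complex $\bm\theta$ with $\|\bm\theta\|_\infty\le\varrho$. Each attention logit has modulus at most $\varrho^2D^3\le1/16$. So the softmax denominators do not vanish, and the attention weights have moduli summing to at most $2$. The heads contribute at most $2M\varrho D\le1$ to each coordinate, and the argument of $\tanh$ has modulus at most $2\varrho D\le1/2$. Therefore
\begin{equation}\label{eq:holo}
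\bm\theta\mapsto\Blk_{\bm\theta}(\bm Z)_{1,t}\text{ is holomorphic, with modulus at most }1/2,\text{ on }\|\bm\theta\|_\infty\le\varrho .
\end{equation}
In particular, $|G_\tau(\bm\vartheta_m)|\le1$.

Write $\gamma_l=a_lb_l$, $\mu_l=a_l^2+b_l^2$ and $g_l=-\partial\cL/\partial\gamma_l$. The gradient with respect to $(a_l,b_l)$ has squared norm $\mu_lg_l^2$, and a gradient step acts by
\begin{equation}\label{eq:mult}
a_l\pm b_l\ \longmapsto\ (1\pm\eta g_l)(a_l\pm b_l).
\end{equation}
The next lemma assumes nothing about the blocks before $c$.

\begin{lemma}\label{lem:reg}
There is $\Lambda=\Gamma^{O(1)}\ge4$ such that $G_\tau$ is $\Lambda$-Lipschitz on $\|\bm\theta\|_\infty\le2$ and the following holds. Suppose that, at $\bm\Theta_\tau$, we have $\|\bm\theta_l\|_\infty\le2$ for all $l\ge c$ and $\mu:=\sum_{l\ge c}\mu_l\le1/\Lambda$. Then
\[
|g_l-G_\tau(\bm\theta_l)|\le\Lambda\mu,\qquad\|\nabla_{\bm\theta_l}\cL\|_2\le\Lambda\mu\qquad(l\ge c),
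\]
and the index $c$ passes the test (\ref{eq:test}) whenever $\eta\le1/\Lambda$.
\end{lemma}

\begin{proof}
Let $\Lambda_0=\Gamma^{O(1)}\ge1$ bound the block and its first two derivatives for $\rho=3$. This gives the Lipschitz claim. Consider the larger region where $\|\bm\theta_l\|_\infty\le3$ for $l\ge c$ and $\mu\le1/\Lambda_0$.

In this region $\sum_{l\ge c}|\gamma_l|\le\mu/2$. Hence, for $l\ge c-1$, the state $\bm H^{(l)}$ is within $\Lambda_0\mu$ of $\bm H^{(L)}$. Also, the Jacobian $\partial\bm H^{(L)}/\partial\bm H^{(l)}$ is within $e^{\Lambda_0\mu/2}-1\le\Lambda_0\mu$ of the identity. The chain rule and $|r_t|\le2$ give the two displayed bounds, as well as $|g_l|\le4\Lambda_0$.

Next, move the parameters of the blocks $l\ge c$ along a line at unit Euclidean speed, and denote derivatives by dots. By Cauchy--Schwarz, $\sum_l|\dot\gamma_l|\le\sqrt\mu\le1$ and $\sum_l|\ddot\gamma_l|\le1$. With $x_l=\|\dot{\bm H}^{(l)}\|_\infty$ and $x_l'=\|\ddot{\bm H}^{(l)}\|_\infty$, we have $x_{c-1}=x'_{c-1}=0$ and
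\begin{align*}
x_l&\le(1+\Lambda_0|\gamma_l|)x_{l-1}+\Lambda_0(|\dot\gamma_l|+|\gamma_l|),\\
x_l'&\le(1+\Lambda_0|\gamma_l|)x'_{l-1}+\Lambda_0\big\{|\ddot\gamma_l|+2|\dot\gamma_l|(1+x_{l-1})+|\gamma_l|(1+x_{l-1})^2\big\}.
\end{align*}
Since $\prod_{l\ge c}(1+\Lambda_0|\gamma_l|)\le2$, this gives $x_l\le4\Lambda_0$ and $x_l'\lesssim\Lambda_0^3$. So the Hessian of $\cL$ with respect to these blocks has norm $O(\Lambda_0^3)$ throughout the region.

Take $\Lambda$ larger than all the constants above. A step with $\eta\le1/\Lambda$ multiplies each $\mu_l$ by at most $4$ and moves each $\bm\theta_l$ by at most $1$. It thus stays in the region, which is convex, and Taylor's theorem gives (\ref{eq:test}).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dyn}}

We compare the gates with the ideal products
\[
u_{m,\pm}(\tau)=\prod_{i<\tau}\big(1\pm\eta G_i(\bm\vartheta_m)\big)^2 .
\]
Define their total and an increasing envelope of it:
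\[
Y_\tau=\sum_{m,\pm}u_{m,\pm}(\tau),\qquad\overline Y_\tau=\max_{i\le\tau}\,(1+\kappa\eta)^{\tau-i}\,Y_i .
\]
Put $\delta=\kappa^2/(64\Lambda^2)$, and let $j_\tau$ be the integer with
\begin{equation}\label{eq:front}
\delta/4<4^{-j_\tau}\overline Y_\tau\le\delta .
\end{equation}
The sequence $j_\tau$ is nondecreasing. Since $2P\le\overline Y_\tau\le2Pe^{2\eta\tau}$, the assumption on $J$ gives $1\le j_\tau\le J$ for $\tau\le T$. We think of the copies $j\ge j_\tau$ as not yet in use.

\paragraph{Unused copies follow the ideal products.}
We prove by induction on $\tau$ that, whenever $l$ is block $m$ of a copy $j\ge j_\tau$,
\begin{equation}\label{eq:ind}
\frac12\le\frac{(a_l(i)\pm b_l(i))^2}{4^{-j}u_{m,\pm}(i)}\le2,\qquad\|\bm\theta_l(i)-\bm\vartheta_m\|_2\le1\qquad\text{for all }i\le\tau .
\end{equation}
This holds for $\tau=0$. Assume it for some $\tau<T$. As $\mu_l$ is the average of $(a_l+b_l)^2$ and $(a_l-b_l)^2$,
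\begin{equation}\label{eq:mass}
\frac14\le\frac{\mu_l(i)}{4^{-j}\big(u_{m,+}(i)+u_{m,-}(i)\big)}\le1 .
\end{equation}
At time $i\le\tau$, the sum of $\mu_l$ over the copies $j\ge j_\tau$ is therefore at most
\[
2\cdot4^{-j_\tau}Y_i\le\omega_i:=2\delta(1+\kappa\eta)^{i-\tau}.
\]
This is at most $1/\Lambda$, so Lemma~\ref{lem:reg} applies at each time $i\le\tau$, with $c$ the first block of copy $j_\tau$. This $c$ passes the test, and the algorithm picks the smallest index that does. Hence all these blocks received the ordinary gradient step at every time $i\le\tau$.

Summing a geometric series gives $\eta\sum_{i'<i}\omega_{i'}\le\omega_i/\kappa$. Thus, for $i\le\tau+1$,
\[
\|\bm\theta_l(i)-\bm\vartheta_m\|_2\le\Lambda\omega_i/\kappa\le4\Lambda\delta/\kappa\le1 .
\]
Using Lemma~\ref{lem:reg} again, we obtain for $i\le\tau$
\begin{equation}\label{eq:err}
|g_l(i)-G_i(\bm\vartheta_m)|\le\Lambda\omega_i+\Lambda^2\omega_i/\kappa\le2\Lambda^2\omega_i/\kappa\le\kappa/16 .
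\end{equation}
In particular, $1\pm\eta g_l(i)$ and $1\pm\eta G_i(\bm\vartheta_m)$ are at least $1/2$. By (\ref{eq:mult}), the logarithm of the ratio in (\ref{eq:ind}) at time $\tau+1$ has magnitude at most
\[
4\eta\sum_{i\le\tau}\frac{2\Lambda^2\omega_i}{\kappa}\le\frac{32\Lambda^2\delta}{\kappa^2}=\frac12<\log2 .
\]
Since $j_{\tau+1}\ge j_\tau$, the induction is complete.

\paragraph{Growth of the envelope lowers the loss.}
Let $\Delta_\tau=\cL(\bm\Theta_\tau)-\cL(\bm\Theta_{\tau+1})\ge0$, so that $\sum_\tau\Delta_\tau\le\log 2<1$. Let $l(m)$ be block $m$ of copy $j_\tau$, and evaluate all quantities at time $\tau$. This copy is updated, so (\ref{eq:test}) gives $\Delta_\tau\ge\frac\eta2\sum_m\mu_{l(m)}g_{l(m)}^2$. With (\ref{eq:front}) and (\ref{eq:mass}), this implies
\[
\sum_{m,\pm}u_{m,\pm}\,g_{l(m)}^2\le\frac{32\,\overline Y_\tau\Delta_\tau}{\eta\delta}.
\]
Using $(1\pm x)^2\le1+3|x|$ for $|x|\le1$, then (\ref{eq:err}) and Cauchy--Schwarz,
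\[
Y_{\tau+1}\le Y_\tau+3\eta\sum_{m,\pm}u_{m,\pm}\Big(\frac\kappa{16}+|g_{l(m)}|\Big)\le\overline Y_\tau\Big(1+\kappa\eta+17\sqrt{\eta\Delta_\tau/\delta}\Big).
\]
The same bound holds for $\overline Y_{\tau+1}=\max\{(1+\kappa\eta)\overline Y_\tau,Y_{\tau+1}\}$. Taking logarithms, summing over $\tau$, and using $\eta T\ge T_0$,
\[
\log\overline Y_T\le\log(2P)+\kappa\eta T+17\sqrt{\eta T/\delta}\le3\kappa\eta T .
\]
On the other hand, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, so for both signs
\[
\log\overline Y_T\ge\log u_{m,\pm}(T)\ge\pm2\eta\sum_{\tau<T}G_\tau(\bm\vartheta_m)-2\eta^2T .
\]
Hence $|\frac1T\sum_\tau G_\tau(\bm\vartheta_m)|\le\frac32\kappa+\eta\le3\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

Let $G(\bm\theta)=\E[r\,\Blk_{\bm\theta}(\bm Z)_{1,t}]$. By (\ref{eq:holo}), $G$ is holomorphic and $|G|\le1$ on $\|\bm\theta\|_\infty\le\varrho$. We first show that $G$ is small on a whole polydisc, and then read off the monomials from its Taylor coefficients.

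\paragraph{From the sampled blocks to all small blocks.}
Put $q=8K$. The vector $\bm\theta$ has at most $5\Gamma^2$ entries, so the polynomials of degree at most $q$ in $\bm u=\bm\theta/s$ form a space of dimension $A\le(6\Gamma^2)^q$. Products of normalized Legendre polynomials form a basis that is orthonormal under the uniform distribution on the cube. Laplace's integral formula bounds the normalized Legendre polynomial of degree $j$ by $\sqrt{2j+1}\,(1+\sqrt2)^j\le5^j$ on the unit disc. So each basis element has modulus at most $5^q$ on the complex unit polydisc.

The empirical Gram matrix of this basis at the points $\bm\vartheta_m/s$ has expected squared Frobenius distance at most $A^225^q/P$ from $\bm I$. Take $P=\lceil8\Gamma^{10}(30\Gamma^2)^{2q}\rceil$. By Markov's inequality, the Gram matrix is at least $\bm I/2$ with probability at least $1-\Gamma^{-10}/2$. On this event, every real polynomial $\pi$ of degree at most $q$ satisfies
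\[
\sup_{\|\bm u\|_\infty\le1}|\pi(\bm u)|\le5^q\sqrt{2A}\,\max_m|\pi(\bm\vartheta_m/s)|,
\]
where the supremum is over complex $\bm u$. The event does not depend on $G$.

Apply this to the Taylor polynomial of $G(s\bm u)$ of degree $q$. Cauchy's estimate on complex lines through the origin bounds its remainder by $2(s/\varrho)^{q+1}$. With the hypothesis of the lemma, we get
\begin{equation}\label{eq:small}
\sup_{\|\bm\theta\|_\infty\le s}|G(\bm\theta)|\le\Gamma^{O(K)}s^{8K+1},
\end{equation}
again over complex $\bm\theta$. The implied constant does not depend on $c_0$.

\paragraph{Extracting products of cumulants.}
For coordinates $\iota_1,\dots,\iota_j$, let $\mathsf{cum}_t(\iota_1,\dots,\iota_j)$ be the joint cumulant of $z_{i,\iota_1},\dots,z_{i,\iota_j}$ when $i$ is uniform on $\{1,\dots,t\}$. By the moment--cumulant formula, a context monomial of degree at most $K$ is a sum of at most $K^K$ terms
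\begin{equation}\label{eq:cum}
\Xi=\prod_{e=1}^{u_0}z_{t,\nu_e}\ \prod_{m=1}^{u_1}\mathsf{cum}_t(\iota_{m,1},\dots,\iota_{m,j_m}),\qquad u_0+\sum_mj_m\le K .
\end{equation}
Call the two constant coordinates of the token $\mathsf{one}$ and $\mathsf{zero}$. We may assume that no $\nu_e$ is $\mathsf{zero}$, since otherwise $\Xi=0$. By including an extra factor $z_{t,\mathsf{one}}$ if necessary, we may also assume that $u=u_0+u_1$ is odd. The total degree is then at most $K'=K+1$.

Introduce complex variables $\lambda_e$ and $\lambda_{m,1},\dots,\lambda_{m,j_m}$ in the unit disc. Define $\bm\theta(\bm\lambda)$ by the following rows, with all other rows zero:
\begin{gather*}
(\bm Q_m\bm z)_1=s\,z_{\mathsf{one}},\qquad(\bm K_m\bm z)_1=\frac s{K'}\sum_{j=2}^{j_m}\lambda_{m,j}z_{\iota_{m,j}},\qquad(\bm V_m\bm z)_{\mathsf{zero}}=s\lambda_{m,1}z_{\iota_{m,1}}\quad(m\le u_1),\\
(\bm W\bm z)_1=s\,z_{\mathsf{zero}}+\frac s{K'}\sum_e\lambda_ez_{\nu_e},\qquad(\bm U\bm z)_1=s\,z_1 .
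\end{gather*}
This uses $u_1\le K\le M$ heads, and $\|\bm\theta(\bm\lambda)\|_\infty\le s$. The output of the block is
\[
s\tanh\Big(\frac s{K'}\sum_e\lambda_ez_{t,\nu_e}+s^2\sum_m\lambda_{m,1}E_m\Big),
\]
where $E_m$ is the mean of $z_{i,\iota_{m,1}}$ over $i\le t$ under weights proportional to $\exp(\frac{s^2}{K'}\sum_{j\ge2}\lambda_{m,j}z_{i,\iota_{m,j}})$.

Such a tilted mean is a first derivative of the cumulant generating function. The coefficient of $\prod_{j\ge2}\lambda_{m,j}$ in $E_m$ is therefore $(s^2/K')^{j_m-1}\mathsf{cum}_t(\iota_{m,1},\dots,\iota_{m,j_m})$. The argument of $\tanh$ is linear in the $u$ variables $\lambda_e,\lambda_{m,1}$. Hence the coefficient of the product of all the variables in $G(\bm\theta(\bm\lambda))$ is
\[
s\,\tanh^{(u)}(0)\,\Big(\frac s{K'}\Big)^{u_0}\prod_m\Big\{s^2\Big(\frac{s^2}{K'}\Big)^{j_m-1}\Big\}\cdot\E[r\,\Xi].
\]
For odd $u$, $\tanh^{(u)}(0)$ is a nonzero integer. So the factor in front of $\E[r\,\Xi]$ has modulus at least $s(s^2/K')^{K'}$. By Cauchy's estimate, the coefficient is bounded by (\ref{eq:small}). Summing the terms (\ref{eq:cum}),
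\[
|\E[r\,\Psi_t(\bm Z)]|\le\Gamma^{O(K)}s^{8K+1-(2K+3)}\le\Gamma^{O(K)}s^{4K}\le s^{3K}
\]
when $c_0$ is large enough. \qed

\subsection{Proof of Lemma~\ref{lem:gen}}\label{app:gen}

By (\ref{eq:test}) and Cauchy--Schwarz, $\|\bm\Theta_\tau-\bm\Theta_0\|_2\le\sqrt{2\eta T}$. All iterates thus lie in the fixed cube $\|\bm\Theta\|_\infty\le\rho:=1+\sqrt{2T_0+2}$, whose dimension is $O(L\Gamma^2)$. On this cube, the chain rule shows that $\bm Z^{\sf out}$ is $(\rho\Gamma)^{O(L)}$-Lipschitz in $\bm\Theta$. So is each function in the lemma.

These functions are bounded by $4$, and there are $\Gamma^{O(K)}$ of them. The cube has a net that approximates all of them within $s^{3K}/4$ and whose cardinality has logarithm $O(L^2\Gamma^2\log(\rho\Gamma/s^{3K}))=\Gamma^{O(K)}$. Hoeffding's inequality and a union bound complete the proof. \qed

The same chain rule bounds the gradient and Hessian of $\cL$ by $(\rho\Gamma)^{O(L)}$ on the cube of radius $\rho+1$. If $\eta$ is below the reciprocal of this bound, then $c=1$ always passes (\ref{eq:test}). This proves the remark after Theorem~\ref{thm}.

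\subsection{Proof of Lemma~\ref{lem:mom}}

\paragraph{A trace inequality.}
Let $\bm S,\bm X$ be symmetric, let $j\ge2$, and let $e_1,\dots,e_j$ be nonnegative integers with sum $e$. We claim
\begin{equation}\label{eq:trace}
\big|\tr(\bm S^{e_1}\bm X\cdots\bm S^{e_j}\bm X)\big|\le\|\bm X\|^{j-2}\tr\big(|\bm S|^e\bm X^2\big).
\end{equation}
The proof is an interpolation argument of the kind used by \citet{bvh}. By continuity, assume $\bm S$ is invertible. For real $e_i\ge0$ with sum $e$, define
\[
\varphi(e_1,\dots,e_j)=\sup\Big|\tr\prod_{i=1}^j\bm O_i|\bm S|^{e_i}\bm X\Big|,
\]
where the supremum is over unitary matrices $\bm O_i$ that commute with $\bm S$. This dominates the left side of (\ref{eq:trace}). Imaginary powers of $|\bm S|$ are such unitaries, so the three-lines theorem bounds $\varphi$ on any segment by its larger endpoint value. It therefore suffices to treat a vertex of the simplex, say $e_1=e$. There the trace equals $\tr(\bm O_1|\bm S|^{e/2}\bm X\,\bm Y\,\bm X|\bm S|^{e/2})$ with $\|\bm Y\|\le\|\bm X\|^{j-2}$. Cauchy--Schwarz gives (\ref{eq:trace}).

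\paragraph{The linear term is negligible.}
Since $y_0=0$,
\[
\bm S_{t-1}=t\cdot\frac1t\sum_{i\le t}\big\{y_{i-1}\bm\Phi(\bm x_{i-1})-\widehat y_i\bm\Phi(\bm x_i)\big\}+\widehat y_t\bm\Phi(\bm x_t).
\]
The leading factor $t$ is a linear function of $\bm e_t$ of weight at most $N^2$, and $\sum_\alpha\|\bm A_\alpha\|\le\Gamma^{2k}$. So $\bm S_{t-1}$ is a combination of context monomials in $\bm Z^{\sf out}$ of degree at most $k+2$, with matrix coefficients whose norms sum to at most $3N^2\Gamma^{2k}$.

The normalized trace of a product is at most the product of the norms. Hence $\frac1n\tr(\bm S_{t-1}^{p-1}\bm\Phi(\bm x_t))$ is a context polynomial of degree at most $K-2$ and weight at most $(3N^2\Gamma^{2k})^p\le\Gamma^{2K}$, whatever the value of $n$. Multiply it by one positional coordinate and apply (\ref{eq:cal}). For each $t$,
\begin{equation}\label{eq:lin}
p\,\Big|\Ebar\Big[\frac{r_t}n\tr\big(\bm S_{t-1}^{p-1}\bm\Phi(\bm x_t)\big)\Big]\Big|\le pN\Gamma^{-8K}\le1 .
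\end{equation}

\paragraph{The recursion.}
Let $m_t=\Ebar[\frac1n\tr\bm S_t^p]$. Expand $\tr(\bm S_{t-1}+\bm X)^p$ with $\bm X=r_t\bm\Phi(\bm x_t)$, noting that $\|\bm X\|\le2R$ and $\bm X^2\preceq4\bm\Phi(\bm x_t)^2$. The terms with one factor $\bm X$ are bounded by (\ref{eq:lin}). The $\binom pj$ terms with $j\ge2$ factors are bounded by (\ref{eq:trace}).

By causality, $\bm S_{t-1}$ depends only on the iterate and the first $t-1$ examples. We may therefore take the conditional expectation of $\bm\Phi(\bm x_t)^2$. Jensen's inequality gives $\Ebar[\frac1n\tr|\bm S_{t-1}|^{p-j}]\le m_{t-1}^{1-j/p}$, and so
\[
m_t\le m_{t-1}+1+4v\sum_{j=2}^p\binom pj(2R)^{j-2}m_{t-1}^{1-j/p}.
\]
Suppose $m_{t-1}\le\xi^p$ for some $\xi\ge2pR$. Since $\binom pj\le p^j/j!$, the sum is at most $\frac34p^2\xi^{p-2}$. Thus
\[
m_t\le\xi^p+4vp^2\xi^{p-2}\le(\xi^2+8pv)^{p/2}.
\]
Induction from $m_0=0$ gives $m_N\le((2pR)^2+8pvN)^{p/2}$. As $p$ is even, $\Ebar\|\bm S_N\|\le(nm_N)^{1/p}$, which proves the lemma. \qed

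\section{Calculations for several examples of function classes}\label{app:ex}

\paragraph{Proof of Proposition~\ref{prop}.}
Condition on $\bm x_1,\dots,\bm x_{t-1}$. As a function of $\bm x_t$, the prediction lies in a space of dimension at most $N$ that does not depend on $f$. The coefficient vectors of its square-integrable members, with respect to $\phi_1,\dots,\phi_n$, form a subspace of $\R^n$ of dimension at most $N$. The expected squared distance from $\bm c$ to this subspace is at least $(\beta/n)(n-N)$. Bessel's inequality finishes the proof. \qed

If $f$ is uniform among $\phi_1,\dots,\phi_n$, then $\beta=1$. The parities of degree $k$ on the hypercube are an example.

\paragraph{Two-layer networks.}
Let $\bm\psi(\bm x)\in\{\pm1\}^n$ list the multilinear monomials of degree at most $k/2$, so that $n\le(d+1)^{k/2}$. Put $\bm\Phi=\bm\psi\bm\psi^\top$. Each $\bm A_\alpha$ is a symmetric $0/1$ matrix with at most one nonzero entry per row, so $\|\bm A_\alpha\|\le1$. Also $\|\bm\Phi\|=n$ and $\E\bm\Phi^2=n\bm I$, so $R=v=n$.

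For $j\le k$, $(\bm w^\top\bm x)^j$ is a product of two polynomials of degree at most $k/2$. Their $L^2$ norms are $O(1)$ by Khintchine's inequality. So $(\bm w^\top\bm x)^j=\langle\bm C,\bm\Phi(\bm x)\rangle$ for a rank-one $\bm C$ of norm $O(1)$. All the networks are thus covered with $B=O(1)$, and for $N\ge pn$ the error in (\ref{eq:main}) is $O(n^{1/p}\sqrt{pn/N})$. Take an even $p\ge k/\epsilon$.

For the lower bound with $k=2$, let $d\ge4$ and let $\bm w$ be uniform on $\{\pm d^{-1/2}\}^d$. Let $y=f(\bm x)$ be $c\{(\bm w^\top\bm x)^2-1\}$ clipped to $[-1,1]$, for a small constant $c$. By Hoeffding's inequality, clipping changes the function by $e^{-\Omega(1/c)}$ in $L^2$. The transformer's risk is therefore $e^{-\Omega(1/c)}+o(1)$ when $N\gg d^{1+\epsilon}$.

By symmetry, the Fourier coefficient of $f$ on $x_ix_j$ is a fixed multiple of $w_iw_j$. Proposition~\ref{prop} thus applies to these $\binom d2$ features. The unclipped function has squared norm $2c^2(1-1/d)$, so $\beta\ge c^2$. Linear predictors have risk at least $c^2/2$ whenever $N\le\frac12\binom d2$.

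\paragraph{The Barron ball.}
By the representation of \citet{barron}, $f/C$ lies in the closed absolutely convex hull of the constant $1$ and the ridge functions
\[
\bm x\mapsto\int_0^{\bm w^\top\bm x}\sin(\omega z+\theta)\,{\rm d}z,\qquad\|\bm w\|_2=1,\quad\omega>0,\quad\theta\in[0,2\pi].
\]
Let $\varepsilon=N^{-1/4}$. The functions with $\omega>2/\varepsilon$ are uniformly within $\varepsilon$ of zero, and all are $1$-Lipschitz in each of $\bm w,\omega,\theta$. So the family has a uniform $\varepsilon$-net of size $n$ with $\log n\lesssim d\log N$.

By Jackson's theorem, each member of the net is within $O(\varepsilon)$ of a polynomial in $\bm w^\top\bm x$ of degree $k=\lceil1/\varepsilon\rceil$. These polynomials are $O(1)$ on the ball. Their coefficients in $\bm x$ are $O(\sqrt d)^k$, which is at most $\Gamma^k$ after enlarging $\Gamma$ by a constant factor. Apply (\ref{eq:main}) to the resulting diagonal dictionary, with $B=C$ and $p\asymp d\log N$. For $p\le N$, the excess risk is $O(C^2\varepsilon^2+C\sqrt{p/N})$, as claimed. For $p>N$ the claim is trivial.

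\paragraph{Polynomial estimators do not suffice.}
Draw $u$ uniformly from $[0,1]$ and $w$ uniformly from $\{\pm1\}$. Let $x_i$ be i.i.d.\ Bernoulli$(u)$ and $y_i=wx_i$. Theorem~\ref{thm}(i) with $\Phi(x)=x$ and $p=2$ gives risk $O(N^{-1/2})$.

If $\pi_t$ has degree at most $K$, then $q(u)=\E[w\pi_t\mid u,\,x_t=1]$ is a polynomial of degree at most $K$ with no constant term. By Jensen's inequality, the risk of $\pi_t$ is at least $\int_0^1u(1-q(u))^2\,{\rm d}u$. Such polynomials form a finite-dimensional space that does not contain $1$. The integral is therefore bounded below by a positive number depending only on $K$.

\end{document}
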